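# Minimax Regret for Precision@κ with Any Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-label classification (MLC) with $m$ labels, known regret bounds for Precision@$\kappa$ are logarithmic in $m$ for nearest neighbors and polynomial in $m$ for parametric models. We determine the true dependence from the class in which the label probabilities lie. For every symmetric convex class, one combinatorial parameter gives the minimax regret from $n$ examples, for all $m$, $\kappa\le m/2$ and label frequencies, up to a factor $\log^{3/2}(mn)$. When $m/\kappa$ is at least of order $n$, we obtain the minimax regret up to universal constants. It is then always attained by a weighted vote whose weights depend on the features only. In this regime, $k$-nearest neighbors is optimal even when the label probabilities are shallow neural networks. For arbitrary classes of finite pseudo-dimension we prove a dichotomy. The sample complexity is either at most logarithmic or at least linear in $m$, and the second case occurs exactly when the class can express arbitrarily large sparse label patterns.

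## 1 Introduction

In tagging and recommendation, a classifier selects a few labels out of a very large set, and it is judged by Precision@$\kappa$, the fraction of its $\kappa$ selected labels that are relevant. The number of labels $m$ often exceeds the sample size $n$. The basic statistical question is how much data the additional labels cost.

Busa-Fekete et al. [1] give two very different answers. Under a smoothness assumption, they bound the regret of $k$-nearest neighbors ($k$-NN) by a power of $(\log m)/n$. For classes of finite pseudo-dimension, their bound is polynomial in $m$. They ask whether the logarithm can be removed, and whether the parametric bounds are tight. Behind these questions lies a general one. *Given the class that contains each label probability, what is the minimax regret for Precision@$\kappa$, and which kind of algorithm attains it?*

Earlier work does not settle this. Plug-in bounds [6, 21] control the regret by the largest estimation error over the labels, without determining that error for a general class. Raman, Subedi and Tewari [17, 18] characterize multi-output and ranking learnability for a fixed number of labels, and [17] leaves optimal sample complexities open. Uniform convergence bounds [19], and the dimension theories of multiclass learning [16] and of learning with several correct answers [10], measure the complexity of a class of predictors. Already for linear scores, the induced class of classifiers has Natarajan dimension at least of order $m$, although $O(\log m)$ examples suffice when the label probabilities are linear.

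We use several existing ideas. Our parameters are related to the fat-shattering dimension [2], the star number [11], and its real-valued version for contextual bandits [9]. The weights of our vote come from the minimax affine estimation of a linear functional [7]. Our general estimator is a polyhedral estimate in the sense of [14]. We also use leave-one-out arguments [12], likelihood bracketing [20] and pessimistic selection [13].

**Main results.** In the non-parametric setting, every label probability has the form $t(1+g)$. Here $t$ is a base frequency and $g$ lies in a symmetric convex class, such as a kernel, Sobolev or neural network ball. We introduce the *block dimension* $D_M(\varepsilon)$, where $M\approx m/(2\kappa)$. It equals the fat-shattering dimension at $M=1$ and grows to a star number as $M\to\infty$. The minimax regret is $t\varepsilon_M$, up to a factor $\log^{3/2}(mn)$, where $\varepsilon_M$ solves
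$$D_M(\varepsilon)\approx nt\varepsilon^2 .$$

When $M\ge nt$, we determine the minimax regret up to universal constants, and show that a weighted vote attains it. This contrasts with single-output regression, where such linear rules can be polynomially suboptimal [8] and shallow networks escape the curse of dimensionality [4]. With many labels, the curse returns for these networks and $k$-NN becomes optimal. We also show that the factor $\log m$ in [1] is necessary.

In the parametric setting we assume only finite pseudo-dimension. A second parameter, the *spike number*, determines the polynomial dependence on $m$, and yields the dichotomy between logarithmic and linear sample complexity. The linear case includes logistic regression, even with sparse labels and a constant margin.

## 2 Preliminaries and notation

Let $(X,Y)\sim P$ take values in $\mathcal X\times\{0,1\}^m$. We write $\mu$ for the law of $X$ and $\eta_j(x)=\mathbf P(Y_j=1\mid X=x)$. Fix $1\le\kappa\le m/2$, and let $O(x)$ be a set of $\kappa$ labels with the largest $\eta_j(x)$. A classifier $\phi$ maps $x$ to a set of $\kappa$ labels. Its regret is
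$$\mathrm{Reg}(\phi)=\frac1\kappa\int\Big(\sum_{j\in O(x)}\eta_j(x)-\sum_{j\in\phi(x)}\eta_j(x)\Big)\,d\mu(x).$$
We denote by $\mathrm{gap}(x)$ the difference between the $\kappa$-th and the $(\kappa+1)$-th largest of the $\eta_j(x)$.

For $\mathcal F\subseteq[0,1]^{\mathcal X}$, the minimax regret is
$$R_n(\mathcal F)=\inf_{\hat\phi}\ \sup_{P:\ \eta_1,\dots,\eta_m\in\mathcal F}\mathbf E\,\mathrm{Reg}(\hat\phi).$$
The infimum is over possibly randomized learners that receive $n$ i.i.d. examples $(X^i,Y^i)$. The marginal $\mu$ and the dependence among labels are arbitrary. As usual, the selections made by our learners are assumed measurable, which is automatic when $\mu$ is discrete.

Throughout,
$$M=\lfloor m/(2\kappa)\rfloor,\qquad \Lambda=\log(m/\kappa),\qquad T=n+1 .$$
Thus $m/\kappa\le4M$ and $\log(M+1)\le\Lambda\le2\log(M+1)$. The letters $c$ and $C$ denote positive constants, which are universal unless stated otherwise.

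## 3 Block dimension and spike number

**Assumption 3.1** (Convex model). $\mathcal F=\{t(1+g):g\in K\}$, where $t\in(0,1/2]$ and $K\subseteq[-1,1]^{\mathcal X}$ is nonempty, convex, symmetric ($K=-K$), and closed in the topology of pointwise convergence.

The parameter $t$ controls sparsity. For $t<1/4$ the sparsity assumption of [1] holds. For $t=s/(2m)$ an instance has at most $s$ relevant labels in expectation.

**Definition 3.2** (Block dimension). Let $\varepsilon\in(0,1]$. An *$\varepsilon$-configuration* of size $N$ consists of points $x_1,\dots,x_N$, not necessarily distinct, a partition of $[N]$ into blocks, and a function $g_{B,\sigma}\in K$ for every block $B$ and every $\sigma\in\{\pm1\}^B$, such that
$$g_{B,\sigma}(x_i)=\varepsilon\sigma_i\quad(i\in B),\qquad\qquad \sum_B\mathbf E_\sigma\sum_{i\notin B}g_{B,\sigma}(x_i)^2\le\frac{N\varepsilon^2}{16}.$$
Here $\sigma$ is uniform, and the last sum is called the *leak*. We let $D_M(\varepsilon)$ be the supremum of the sizes of configurations with at most $M$ blocks (zero if there are none), and $D_\infty=\sup_MD_M$.

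In words, each block is shattered by functions that are nearly invisible on the other blocks. By scaling, $D_M(\varepsilon)$ is nonincreasing in $\varepsilon$. Lemma A.1 shows that $D_1$ is the fat-shattering dimension, that singleton blocks suffice for $D_\infty$, and that
$$\min\{M,D_\infty\}\le D_M\le\min\{MD_1,D_\infty\}.\tag{1}$$

The second parameter is defined for every class. For $a,b\in[0,1]$ let
$$H^2(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2,$$
and recall that $|a-b|^2\le H^2(a,b)\le2|a-b|$.

**Definition 3.3** (Spike number). $S(\varepsilon)$ is the supremum of all $N$ for which there are points $x_i$ and functions $f_i,g_i\in\mathcal F$, $i\in[N]$, such that for every $i$:

1. $f_i(x_i)$ exceeds by at least $\varepsilon$ the value $g_i(x_i)$ and all values $f_k(x_i),g_k(x_i)$ with $k\ne i$;
2. $\sum_{k\ne i}H^2\big(f_i(x_k),g_i(x_k)\big)\le1$.

Thus $f_i$ is the best function at $x_i$, but it is hard to distinguish from $g_i$ without visiting $x_i$.

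## 4 Non-parametric setting

Assumption 3.1 is in force in this section, except in Corollary 4.7. All proofs are in the appendices.

### 4.1 Minimax regret for every number of labels

With the convention $\sup\emptyset=0$, define
$$\varepsilon_M=\sup\{\varepsilon\in(0,1]:D_M(\varepsilon)\ge nt\varepsilon^2\}.$$

**Theorem 4.1.** *For all $K$, $t$, $n$, $m$ and $\kappa\le m/2$,*
$$\frac{t\,\varepsilon_M}{26}\ \le\ R_n(\mathcal F)\ \le\ C\,t\,\varepsilon_M\log^{3/2}(mn).$$

The upper bound follows from a statement that also accounts for the margin.

**Theorem 4.2.** *For every $\varepsilon\in(0,1]$ there is a learner such that, whenever all $\eta_j$ belong to $\mathcal F$,*
$$\mathbf E\,\mathrm{Reg}(\hat\phi)\le72t\varepsilon\cdot\mu\big(\mathrm{gap}\le72t\varepsilon\big)+C\,\frac{D_M(\varepsilon)\log^3(mn)}{n\varepsilon}.$$

*Remark* 4.3. (On fast rates) Under the margin condition of [1], namely $\mu(\mathrm{gap}<\xi)\le K_\beta\xi^\beta$ for all $\xi>0$, the first term is at most $K_\beta(72t\varepsilon)^{1+\beta}$. We do not claim that the resulting rate is optimal for every $K$ when $\beta>0$.

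### 4.2 Weighted votes are optimal when labels are many

Let $r=\sqrt{\Lambda/t}$. For a test point $x$ and weights $w\in\mathbb R^n$, put
$$\mathrm{bias}(w)=\max_{g\in K}\Big(g(x)-\sum_iw_i\,g(X^i)\Big),\qquad\|w\|_*=\max\{r\|w\|_2,\ r^2\|w\|_\infty\}.$$
The *optimal vote* chooses $w$ to minimize $\mathrm{bias}(w)+\|w\|_*$, and predicts the $\kappa$ labels with the largest scores $\sum_iw_iY^i_j$. The weights may be negative. They solve a convex program that does not involve the observed labels, and the same weights serve all $m$ labels. Define
$$\varepsilon_*=\sup\{\varepsilon\in(0,1]:D_\infty(\varepsilon)\log(m/\kappa)\ge nt\varepsilon^2\}.$$

**Theorem 4.4.** *The optimal vote has expected regret at most $100\,t\varepsilon_*$. If $M\ge nt$, or if $M\ge D_\infty(\varepsilon_*/2)$, then*
$$\frac{t\,\varepsilon_*}{200}\le R_n(\mathcal F)\le100\,t\,\varepsilon_* .$$

*Remark* 4.5. (On the sparse regime) For $t=s/(2m)$, the condition $M\ge nt$ holds as soon as $m\ge\sqrt{2\kappa sn}$. From there on, no algorithm improves on the worst-case regret of the vote by more than a universal factor.

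### 4.3 Examples

**Corollary 4.6.** *Let $nt\ge1$.*

*(a) (Linear models.) Let $K=\{\langle w,\cdot\rangle:\|w\|_2\le1\}$ on the unit ball of $\mathbb R^p$. Then*
$$\varepsilon_M\asymp\min\Big\{1,\ \Big(\frac M{nt}\Big)^{1/4},\ \Big(\frac p{nt}\Big)^{1/2}\Big\}.$$

*(b) (Sobolev balls.) Let $K\subseteq[-1,1]^{\mathcal X}$ be a centered ball of $W^{a,q}([0,1]^p)$, where $a\in\mathbb N$, $1<q<\infty$ and $a'=a-p/q>0$. With constants depending on $K$,*
$$\varepsilon_M\asymp\min\Big\{M^{\frac p{q(2a+p)}}(nt)^{-\frac a{2a+p}},\ (nt)^{-\frac{a'}{2a'+p}}\Big\}.$$

*(c) (Shallow ReLU networks.) On the unit ball of $\mathbb R^p$, let $K$ be the closed symmetric convex hull of the functions $\frac12(\langle\theta,x\rangle-z)_+$ with $\|\theta\|_2=1$ and $|z|\le1$. Then $\varepsilon_M\le C(M/(nt))^{1/4}$ in every dimension. If $M\ge nt\ge\Lambda$, then, with constants depending on $p$,*
$$R_n(\mathcal F)\asymp t\Big(\frac{\log(m/\kappa)}{nt}\Big)^{1/(p+2)},$$
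*and $k$-NN attains this rate.*

In (b), adding labels moves the rate from that of estimation in mean to that of estimation at a point. In (c), it replaces a dimension-free rate by the rate for all Lipschitz functions.

The same lower bound technique answers the question of [1] on the logarithmic factor for Precision@$\kappa$. Their smoothness assumption, on a metric space $(\mathcal X,\rho)$ with open balls $B_u(x)$, is
$$\|\eta(x)-\eta(x')\|_\infty\le C_\lambda\,\mu\big(B_{\rho(x,x')}(x)\big)^\lambda\quad\text{for all }x,x'.$$

**Corollary 4.7.** *Let $\lambda\in(0,1]$ and $0<\beta\le1/\lambda$. There are constants $C_\lambda,K_\beta,c>0$, depending only on $\lambda$ and $\beta$, with the following property. If $M\ge n$ and $\Lambda\le cn$, then on some metric space every learner has expected regret at least*
$$c\Big(\frac{\log(m/\kappa)}n\Big)^{\frac{\lambda(1+\beta)}{2\lambda+1}}$$
*for some $P$ satisfying the smoothness and margin conditions.*

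## 5 Parametric setting

We now drop Assumption 3.1.

**Theorem 5.1.** *Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ have pseudo-dimension at most $d$, where $d\ge1$. Let $\varepsilon\in(0,1]$ and $N=\min\{M,S(\varepsilon)\}$. Then $R_n(\mathcal F)\ge\varepsilon/4$ for $n\le N/24$, and for every $n$,*
$$R_n(\mathcal F)\le10\varepsilon+C\,\frac{(N+1)\big(d\log(n+1)+\log m\big)}{\varepsilon^3n}.$$
*The distributions in the lower bound satisfy $\mathrm{gap}(X)\ge\varepsilon$ almost surely.*

The learner greedily selects a small set of head labels and scores them by their fitted probabilities. It scores all other labels by lower confidence bounds.

Say that $\mathcal F$ *contains large sparse patterns* if there are $\tau\ge0$ and $\gamma>0$ such that, for every $N$, some points $x_1,\dots,x_N$ and functions $f_1,\dots,f_N\in\mathcal F$ satisfy
$$f_i(x_i)\ge\tau+\gamma,\qquad f_k(x_i)\le\tau\quad(k\ne i).$$
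At each point one label stands above a tail of height $\tau$. This is the approximate sparsity of [1] with $s=1$, except that any tail height is allowed.

**Corollary 5.2** (Dichotomy). *Let $\mathcal F$ have finite pseudo-dimension, and fix $\kappa$. Let $n(m,\varepsilon)$ be the least $n$ with $R_n(\mathcal F)\le\varepsilon$.*

1. *If $\mathcal F$ does not contain large sparse patterns, then $n(m,\varepsilon)=O(\log m)$ for every $\varepsilon>0$.*
2. *Otherwise, $n(m,\varepsilon)$ is $\Omega(m)$ and $O(m\log m)$ for every sufficiently small $\varepsilon$.*

For example, classes of increasing functions on the line fall in the first case, even though thresholds have infinite star number.

**Corollary 5.3** (Logistic regression). *On the unit ball of $\mathbb R^p$, let $\mathcal F$ consist of the functions $(1+e^{-\langle w,x\rangle-z})^{-1}$ with $\|w\|_2,|z|\le B$, where $B\ge4$. Then*
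$$S(1/4)\ge\big\lfloor\min\{e^{cp},\ e^{B/2}/2\}\big\rfloor,\qquad S(\varepsilon)\le(p+1)\big(1+e^{4B}/\varepsilon^2\big).$$
*If $p,B\ge C\log m$, then expected regret below $1/16$ requires $n>M/24$. This holds even if $\mathrm{gap}(X)\ge1/4$ and $\sum_j\eta_j(X)\le\kappa/2+1$ almost surely.*

*Remark* 5.4. (On sparsity and margin) A polynomial dependence on $m$, as in the parametric Precision@$\kappa$ bound of [1], is therefore unavoidable for every algorithm. Neither label sparsity nor a constant gap removes it.

## 6 Conclusions

The statistical cost of additional labels depends on whether different labels can be uncertain in different parts of the feature space. The block dimension measures this for symmetric convex models, and the spike number does so for parametric ones.

Several limitations remain. Theorem 4.1 leaves a logarithmic gap, and Theorem 5.1 leaves a gap polynomial in $d$, $1/\varepsilon$ and $\log m$. The learners behind these two theorems are not designed to be computationally efficient. All results assume that the label probabilities belong to the model, and the minimax regret takes the worst case over the feature distribution.

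# Supplementary material

## A Technical lemmas

A set $A\subseteq\mathbb R^T$ *$\delta$-shatters* $B\subseteq[T]$ if there are levels $z_i$ such that, for each $\sigma\in\{\pm1\}^B$, some $a^\sigma\in A$ satisfies $\sigma_i(a^\sigma_i-z_i)\ge\delta$ for all $i\in B$. We use three standard facts.

- **(F1)** If $\mathbf E\xi=0$ and $|\xi|\le1$, then $\mathbf Ee^\xi\le e^{\mathbf E\xi^2}$.
- **(F2)** (Donsker–Varadhan.) For bounded $\Psi$, we have $\mathbf E_Q\Psi\le\mathrm{KL}(Q\|Q_0)+\log\mathbf E_{Q_0}e^\Psi$.
- **(F3)** ([2]; [3, Theorem 12.8].) Let $\delta\in(0,1]$ and $v\ge1$. If $A\subseteq[-1,1]^T$ does not $\delta$-shatter any set of size $v+1$, then $A$ is covered by at most $\exp(Cv\log^2(2T/\delta))$ sup-norm balls of radius $4\delta$.

**Lemma A.1.** *(i) If a compact, convex, symmetric set $A$ $\delta$-shatters $B$, then its projection onto $B$ contains $[-\delta,\delta]^B$.*

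*(ii) Given an $\varepsilon$-configuration of size $N$, put $h_i=\mathbf E_\sigma[\sigma_ig_{B,\sigma}]$ for $i\in B$. Then*
$$h_i\in K,\qquad h_i(x_i)=\varepsilon,\qquad\sum_i\sum_{k\ne i}h_i(x_k)^2\le N\varepsilon^2/16.\tag{2}$$
*Systems satisfying (2) exist in every finite size $N\le D_\infty(\varepsilon)$, and (1) holds.*

*Proof.* (i) Given $u\in\mathbb R^B$, let $\sigma$ be its sign pattern. The vector $(a^\sigma-a^{-\sigma})/2\in A$ has inner product at least $\delta\|u\|_1$ with $u$. So the support function of the projection dominates that of the cube.

(ii) Convexity and symmetry give $h_i\in K$. Within its block, $h_i$ equals $\varepsilon$ at index $i$ and zero at the other indices. For $k\notin B$, Bessel's inequality gives $\sum_{i\in B}h_i(x_k)^2\le\mathbf E_\sigma g_{B,\sigma}(x_k)^2$. This proves (2).

The functions $\pm h_i$ form a configuration with singleton blocks. A uniformly random subset of $N'$ indices has expected leak at most $(N'/N)^2N\varepsilon^2/16\le N'\varepsilon^2/16$. This gives all smaller sizes, and the first inequality in (1). The second holds because each block is a configuration by itself. $\square$

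**Lemma A.2** (Packing). *Let $M'\in\mathbb N\cup\{\infty\}$ and $D=D_{M'}(\delta)<\infty$. Let $b>D/M'$ be an integer and $r^2\ge b\delta^2$. Suppose a list of points contains $J$ disjoint index sets of size $b$. Suppose that for each such set $B$ and each $\sigma\in\{\pm1\}^B$, some $g\in K$ equals $\delta\sigma$ on $B$ and has $\sum_{i\notin B}g(x_i)^2\le r^2$. Then*
$$J\le\frac{32Dr^2}{b^2\delta^2}.$$

*Proof.* We may assume $J\ge1$. One set alone is a configuration, so $b\le D$. Put $L=\lfloor D/b\rfloor+1$, so that $L\le\min\{M',2D/b\}$ and $Lb>D$.

If the claim fails, then $J\ge16Lr^2/(b\delta^2)\ge L$. Choose $L$ of the sets uniformly at random. Each pair of sets is chosen with probability at most $(L/J)^2$, so the expected leak is at most $L^2r^2/J\le Lb\delta^2/16$. Some choice is then a configuration of size $Lb>D$ with at most $M'$ blocks, a contradiction. $\square$

The next lemma reduces prediction at a new point to estimation on the sample.

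**Lemma A.3** (Masking). *Draw $T$ i.i.d. examples. Independently, draw fair bits $o_1,\dots,o_T$ and a set $I\subseteq[T]$ that contains each index independently with probability $\alpha$. Consider a procedure that sees all $X^i$, the bits, $I$, and those $Y^i$ with $o_i=1$. Suppose it makes a prediction at each $X^i$, with a loss $\mathrm{loss}_i\ge0$ determined by that prediction and $\eta(X^i)$. Then some learner using $n$ examples has expected loss at a fresh point at most*
$$\frac2{\alpha T}\,\mathbf E\sum_{i\in I}\mathrm{loss}_i .$$

*Proof.* Insert the test point at a uniformly random position $i$. Draw the bits and $I$ conditionally on the event $\{o_i=0,\ i\in I\}$, and run the procedure. The expected loss is $T^{-1}\sum_i\mathbf E[\mathrm{loss}_i\mid o_i=0,\ i\in I]$, and each conditioning event has probability $\alpha/2$. $\square$

## B Lower bounds in the convex model

In both constructions, $X$ is drawn uniformly from a list $x_1,\dots,x_N$. We form groups of $\kappa$ labels. Labels in one group are identical, and different groups are independent given $X$. A group *carries* $g$ if its label probability is $t(1+\theta g)$, where $\theta\in(0,1]$ is a parameter. Labels outside the groups are independent with probability $t$.

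Let $Q$ be the joint law of a random hidden parameter, the sample, and the learner's randomness. Let $Q_0$ be the same law, except that the sample is drawn with every group carrying $0$. Under $Q_0$, the learner's output is independent of the hidden parameter. We use
$$\mathrm{KL}\big(\mathrm{Ber}(t(1+u))\,\|\,\mathrm{Ber}(t)\big)\le\frac{tu^2}{1-t}\le2tu^2.\tag{3}$$

**Lemma B.1.** *If $D_M(\varepsilon)\ge nt\varepsilon^2$, then $R_n(\mathcal F)\ge t\varepsilon/26$.*

*Proof.* Take a configuration of size $N\ge nt\varepsilon^2$ with at most $M$ blocks. Set $\theta^2=1/40$, and draw $\sigma\in\{\pm1\}^N$ uniformly. For each block $B$, one group carries $g_{B,\sigma}$ and another carries $-g_{B,\sigma}$. This uses at most $2M\kappa\le m$ labels.

For $i\in B$, let $a_i\in[-1,1]$ be the fraction of the labels predicted at $x_i$ that lie in the first group of $B$, minus the fraction in the second. Let $\ell_i=\max_{B'\ne B}|g_{B',\sigma}(x_i)|$, with $\ell_i=0$ if there is only one block. The regret at $x_i$ is at least
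$$t\theta(\varepsilon-\varepsilon\sigma_ia_i-\ell_i).$$
The leak condition and Cauchy–Schwarz give $N^{-1}\sum_i\mathbf E\ell_i\le\varepsilon/4$.

By (3), $\mathrm{KL}(Q\|Q_0)\le4\cdot\frac{17}{16}nt\theta^2\varepsilon^2\le N/8$. For $\Psi=\frac12\sum_i\sigma_ia_i$, we have $\log\mathbf E_{Q_0}e^\Psi\le N/8$. Hence (F2) gives $N^{-1}\sum_i\mathbf E_Q\sigma_ia_i\le1/2$. The expected regret is at least $t\theta\varepsilon/4\ge t\varepsilon/26$. $\square$

**Lemma B.2.** *If $1\le N\le\min\{M,D_\infty(\varepsilon)\}$ and $44\,nt\theta^2\varepsilon^2\le N\log(M+1)$, then $R_n(\mathcal F)\ge t\theta\varepsilon/10$.*

*Proof.* Take $h_1,\dots,h_N$ as in (2), form $2M$ groups, and draw a uniform injection $\pi:[N]\to[2M]$. Group $\pi(i)$ carries $h_i$, and the other groups carry $0$. Let $a_{i,l}$ be the fraction of the labels predicted at $x_i$ that lie in group $l$. Bounding the effect of the leak as in Lemma B.1, the expected regret is at least
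$$t\theta\varepsilon\Big(\frac34-\frac1N\sum_i\mathbf E_Q\,a_{i,\pi(i)}\Big).$$

Put $\Psi=\log(M+1)\sum_ia_{i,\pi(i)}$. Given its predecessors, $\pi(i)$ is uniform on at least $M+1$ groups. Also $(M+1)^a\le1+Ma$ for $a\in[0,1]$, and $\sum_la_{i,l}\le1$. Therefore
$$\log\mathbf E_{Q_0}e^\Psi\le N\log\Big(1+\frac M{M+1}\Big)\le0.6\,N\log(M+1).$$
By (3), $\mathrm{KL}(Q\|Q_0)\le\frac{17}8nt\theta^2\varepsilon^2\le0.05\,N\log(M+1)$. Now (F2) gives $N^{-1}\sum_i\mathbf E_Qa_{i,\pi(i)}\le0.65$, which proves the claim. $\square$

## C Proofs of Theorem 4.2 and Theorem 4.1

Write $\eta_j=t(1+g_j)$ and $\mathcal L=\log(mT)$, so that $1\le\mathcal L\le2\log(mn)$. The main work is an estimator at a single scale. It is built in three steps:

- We give up on a small set of points, the same for all labels. Outside this set, the functions of small norm shatter only small sets.
- We make predictions on a thin random subset of the points. A function that is large at many of these points must then have a large norm on the whole sample.
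- Such functions are excluded by linear tests, and the number of tests is small enough for a union bound.

**Lemma C.1.** *Let $\delta\in[1/T,1]$ and $D=D_M(\delta)<\infty$. There are estimates $\hat g_1,\dots,\hat g_m$ such that, at a fresh point $X$,*
$$\mathbf E\min\Big\{1,\ \frac1\kappa\#\{j:|\hat g_j(X)-g_j(X)|>18\delta\}\Big\}\le C\,\frac{(D+1)\mathcal L^3}{nt\delta^2}.$$

*Proof.* We apply Lemma A.3 to the loss inside the expectation. Condition on the $T$ points, and identify $K$ with its compact set of value vectors in $\mathbb R^T$. For a large universal constant $C_0$, put
$$v=\lfloor D/M\rfloor,\quad b=v+1,\quad k=\max\{1,\lceil C_0v\mathcal L^2\rceil\},\quad r^2=\frac{200k\mathcal L}t,\quad\alpha=\frac{t\delta^2}{1500\mathcal L}.$$
Then $b\le k\le Cb\mathcal L^2$. Let $K_r=\{h\in K:\|h\|_2\le r\}$.

*Step 1.* Take a maximal family of disjoint sets of size $b$ that are $\delta$-shattered by $K_r$, and let $G$ be their union. The set $G$ depends on the points only. Lemmas A.1(i) and A.2 give $|G|\le32Dr^2/(b\delta^2)$, and hence
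$$\alpha|G|\le CD\mathcal L^2.\tag{4}$$

*Step 2.* Let $\mathcal E$ be the event that no $h\in K_r$ has $|h_i|\ge9\delta$ at $k$ indices of $I\setminus G$. We claim that $\mathbf P(\mathcal E^c)\le1/(mT)$.

If $v=0$, maximality gives $|h_i|<\delta$ for all $h\in K_r$ and $i\notin G$, so $\mathcal E$ always holds.

If $v\ge1$, maximality and (F3) give a subset of $K_r$, of size at most $e^{Cv\mathcal L^2}$, that approximates every member of $K_r$ within $8\delta$ outside $G$. On $\mathcal E^c$, some $h'$ in this subset has $|h'_i|\ge\delta$ at $k$ indices of $I$. Each $h'$ has at most $r^2/\delta^2$ such indices in $[T]$. The probability that at least $k$ of them fall in $I$ is at most
$$\Big(\frac{e\alpha r^2}{k\delta^2}\Big)^k\le e^{-k}.$$
A union bound proves the claim when $C_0$ is large enough.

*Step 3.* For $A\subseteq I\setminus G$ with $|A|=k$ and $\sigma\in\{\pm1\}^A$, consider the compact convex cell
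$$\{h\in K:\sigma_ih_i\ge9\delta\text{ for all }i\in A\}.$$
Let $\mathcal U$ consist of the minimum-norm points of the nonempty cells. Then $|\mathcal U|\le(2T)^k\le e^{k\mathcal L}$. Every $h$ in the cell of $u\in\mathcal U$ satisfies
$$\langle u,h\rangle\ge\|u\|_2^2>0.\tag{5}$$
On $\mathcal E$, every $u\in\mathcal U$ has $\|u\|_2>r$.

Fix a label $j$, and put $Z_i=2o_iY^i_j/t-1$. Call $g\in K$ *feasible* if
$$|\langle u,Z-g\rangle|\le\tfrac12\|u\|_2^2\quad\text{for all }u\in\mathcal U.$$
Let $\hat g_j$ be any feasible vector, or zero if none exists.

The coordinates of $Z-g_j$ are independent, centered, and independent of $I$. They are bounded by $2/t$ and have variance at most $4/t$. Since $\|u\|_\infty\le1$, a Chernoff bound with (F1) and multiplier $t/16$ gives
$$\mathbf P\big(|\langle u,Z-g_j\rangle|>\tfrac12\|u\|_2^2\big)\le2e^{-t\|u\|_2^2/64}.$$
On $\mathcal E$, the vector $g_j$ is therefore infeasible with probability at most $2e^{k\mathcal L-3k\mathcal L}\le1/(mT)$.

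If $g_j$ is feasible, then $h=(\hat g_j-g_j)/2\in K$ satisfies $\langle u,h\rangle\le\|u\|_2^2/2$ for all $u\in\mathcal U$. By (5), $h$ lies in no cell. So, with probability at least $1-2/(mT)$, the error of $\hat g_j$ exceeds $18\delta$ at no more than $k-1$ indices of $I\setminus G$.

*Conclusion.* Bound the loss by one on $G$, and sum over the labels elsewhere. Using (4), $m/\kappa\le4M$, $k-1\le C_0v\mathcal L^2$ and $Mv\le D$, we obtain
$$\mathbf E\sum_{i\in I}\mathrm{loss}_i\le\alpha|G|+\frac m\kappa\Big(k-1+\frac2m\Big)\le C(D+1)\mathcal L^2 .$$
Lemma A.3 completes the proof. $\square$

*Proof of Theorem 4.2.* Let $D=D_M(\varepsilon)$, which we may assume finite. If $D=0$, then $|g|<\varepsilon$ for all $g\in K$. Both the gap and the regret are then at most $2t\varepsilon$, and the claim holds. If $D\ge1$ and $\varepsilon<1/T$, the bound exceeds one for large $C$. So assume $D\ge1$ and $\varepsilon\ge1/T$.

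Put $\delta_l=2^l\varepsilon$, and let $l_*\ge0$ be the first index with $18\delta_{l_*}\ge1$. For $l<l_*$, let $\hat g^{\,l}_j$ be the estimates of Lemma C.1 at scale $\delta_l$, and let $\hat g_j^{\,l_*}=0$. At $x$, form the closed intervals with centers $\hat g^{\,l}_j(x)$ and radii $18\delta_l$. The last interval always contains $g_j(x)$. Find the least $l$ for which the intervals with indices $l,\dots,l_*$ have a common point, and let $\hat g_j(x)$ be such a point. Predict the $\kappa$ labels with the largest $\hat g_j(x)$.

Write $e_j=|\hat g_j(X)-g_j(X)|$. If all intervals with indices at least $l$ contain $g_j(X)$, then $e_j\le36\delta_l$. Since $D_M(\delta_l)\le D$, summing Lemma C.1 over these indices gives
$$\mathbf EW_l\le C\frac{D\mathcal L^3}{nt\delta_l^2},\qquad\text{where }W_l=\min\Big\{1,\frac1\kappa\#\{j:e_j>36\delta_l\}\Big\}.$$

Match the labels of $O(X)\setminus\hat\phi(X)$ with those of $\hat\phi(X)\setminus O(X)$. There are at most $\kappa$ pairs, and each pair $(j,j')$ satisfies
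$$\mathrm{gap}(X)\le\eta_j(X)-\eta_{j'}(X)\le2t\max\{e_j,e_{j'}\}.$$
The maximum is either at most $36\varepsilon$, or lies in $(36\delta_l,72\delta_l]$ for some $l<l_*$. Hence the regret at $X$ is at most
$$72t\varepsilon\,\mathbb I\{\mathrm{gap}(X)\le72t\varepsilon\}+\sum_{l<l_*}144\,t\delta_lW_l .$$
Taking expectations and summing the geometric series proves the theorem. $\square$

*Proof of Theorem 4.1.* The lower bound is Lemma B.1. For the upper bound, take $\varepsilon>\varepsilon_M$ and put $\varepsilon'=\varepsilon\mathcal L^{3/2}$. If $\varepsilon'\ge1$, use the trivial bound $2t$. Otherwise $D_M(\varepsilon')\le D_M(\varepsilon)<nt\varepsilon^2$, and Theorem 4.2 at scale $\varepsilon'$ gives regret at most $Ct\varepsilon'$. Finally, let $\varepsilon\downarrow\varepsilon_M$. $\square$

## D Proof of Theorem 4.4

Here $r=\sqrt{\Lambda/t}$ as in Section 4.2. Note that $r\ge1$.

**Lemma D.1.** *Let $w$ depend only on $x,X^1,\dots,X^n$. Conditionally on these points, the vote with weights $w$ has expected regret at $x$ at most $3t\big(\mathrm{bias}(w)+\|w\|_*\big)$.*

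*Proof.* Put $\zeta_j=\sum_iw_i\big(Y^i_j-\eta_j(X^i)\big)/t$. The vote ranks the labels by $\sum_iw_ig_j(X^i)+\zeta_j$. By symmetry of $K$, the first term is within $\mathrm{bias}(w)$ of $g_j(x)$. So the regret divided by $t$ is at most
$$2\,\mathrm{bias}(w)+\frac1\kappa\sum_{j\in\hat\phi(x)}\zeta_j-\frac1\kappa\sum_{j\in O(x)}\zeta_j .$$
The last term has mean zero, and we may assume $w\ne0$.

Let $u=\Lambda/\|w\|_*$. Then $|uw_i|\le t$, so (F1) gives $\mathbf Ee^{u\zeta_j}\le\exp(2u^2\|w\|_2^2/t)\le e^{2\Lambda}$. By Jensen's inequality,
$$\exp\Big(u\,\mathbf E\,\frac1\kappa\sum_{j\in\hat\phi(x)}\zeta_j\Big)\le\frac1\kappa\sum_{j=1}^m\mathbf Ee^{u\zeta_j}\le e^{3\Lambda}.$$
The middle term thus has mean at most $3\|w\|_*$. $\square$

*Upper bound.* Write $g_S=(g(X^i))_{i\le n}$, and let $\mathcal B$ be the unit ball of the norm dual to $\|\cdot\|_*$. The minimax theorem gives
$$\min_w\big(\mathrm{bias}(w)+\|w\|_*\big)=\max_{g\in K,\,z\in\mathcal B}\ \inf_w\big(g(x)+\langle w,z-g_S\rangle\big)=\max\{g(x):g\in K,\ g_S\in\mathcal B\}.$$
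If $g_S\in\mathcal B$, then $\|g_S\|_2^2\le\|g_S\|_*\le\max\{r\|g_S\|_2,r^2\}$, so $\|g_S\|_2\le r$.

Let $X^T$ be the test point, and for $i\in[T]$ put
$$\omega_i=\max\Big\{g(X^i):g\in K,\ \sum_{k\ne i}g(X^k)^2\le r^2\Big\}.$$
By Lemma D.1 and exchangeability, the expected regret is at most $3t\,\mathbf E\,T^{-1}\sum_i\omega_i$.

Let $\varepsilon\le\gamma\le1$. If $\omega_i>\gamma$, a maximizer can be scaled down to have value $\gamma$ at $X^i$. Lemma A.2 with $b=1$ and $M'=\infty$ therefore gives $\#\{i:\omega_i>\gamma\}\le32D_\infty(\varepsilon)r^2/\gamma^2$. Integrating over $\gamma$, we obtain
$$\mathbf E\,\mathrm{Reg}(\hat\phi)\le3t\varepsilon+\frac{96D_\infty(\varepsilon)\Lambda}{n\varepsilon}.$$
This is at most $99t\varepsilon$ for $\varepsilon_*<\varepsilon\le1$, and we let $\varepsilon\downarrow\varepsilon_*$. If $\varepsilon_*=1$, use the trivial bound $2t$.

*Lower bound.* Assume $\varepsilon_*>0$, and put $\varepsilon=\varepsilon_*/2$ and $N=\min\{M,D_\infty(\varepsilon)\}$. By monotonicity, $D_\infty(\varepsilon)\Lambda\ge nt\varepsilon^2$. Under the hypotheses, either $N=D_\infty(\varepsilon)$ or $N=M\ge nt$. In both cases $N\log(M+1)\ge nt\varepsilon^2/2$. Lemma B.2 with $\theta^2=1/88$ gives $R_n(\mathcal F)\ge t\varepsilon_*/200$. $\square$

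## E Proofs of Corollary 4.6 and Corollary 4.7

Given a configuration, take the functions $h_i$ of (2). Call $i$ *good* if $\sum_{k\ne i}h_i(x_k)^2\le\varepsilon^2/8$. At least half of the indices are good, and for them $|h_i(x_k)|\le\varepsilon/2$ whenever $k\ne i$. We also use the inequality
$$\operatorname{rank}A\ge(\operatorname{tr}A)^2/\|A\|_F^2,\tag{6}$$
valid for every nonzero square matrix.

*Proof of Corollary 4.6(a).* Blocks of at most $\varepsilon^{-2}$ standard basis vectors are shattered with zero leak, so $D_M\ge\min\{p,M\lfloor\varepsilon^{-2}\rfloor\}$. A shattered set of size $b$ satisfies $\varepsilon b\le\mathbf E\|\sum_i\sigma_ix_i\|_2\le\sqrt b$, so $D_1\le\varepsilon^{-2}$. Applying (6) to the matrix $(h_i(x_k))$, which has rank at most $p$, gives $D_\infty\le17p/16$. By (1), $D_M\asymp\min\{p,M\varepsilon^{-2}\}$, and the claim follows. $\square$

*Proof of Corollary 4.6(b).* Constants may depend on $K$. It suffices to show that, for small $\varepsilon$,
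$$D_M(\varepsilon)\asymp\min\big\{(M^{1/q}/\varepsilon)^{p/a},\ \varepsilon^{-p/a'}\big\}.\tag{7}$$

For the lower bound, take $N$ disjoint smooth bumps of height $\varepsilon$ and width of order $N^{-1/p}$. Split their centers into at most $M$ blocks of size at most $\lceil N/M\rceil$. A signed sum over one block has zero leak. The $q$-th power of its Sobolev norm is at most $C\lceil N/M\rceil\varepsilon^qN^{aq/p-1}$. So it belongs to $K$ when $N$ is a small enough multiple of the right side of (7).

For the upper bound we use an adaptive partition, as in [5]. Consider a configuration of size $N$ with $M'\le\min\{M,N\}$ blocks. For a cube $V$, put
$$J(V)=\sum_B\mathbf E_\sigma\int_V|\nabla^ag_{B,\sigma}|^q .$$
This set function is additive, with total at most $CM'$. By Jensen's inequality, $\int_V|\nabla^ah_i|^q\le J(V)$ for every $i$. If $V$ has side $\ell$, the Sobolev–Poincaré inequality shows that each $h_i$ is uniformly within $C(\ell^{aq-p}J(V))^{1/q}$ of a polynomial of degree less than $a$ on $V$.

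Split cubes dyadically until this bound is at most $\varepsilon/8$. The number of cubes of side $\ell$ that are split is at most $\min\{\ell^{-p},CM'\ell^{aq-p}\varepsilon^{-q}\}$. Summing over dyadic $\ell$ shows that the final partition has $O\big(({M'}^{1/q}/\varepsilon)^{p/a}\big)$ cubes.

Fix one cube, and consider the good indices whose points lie in it. On these points, the corresponding $h_i$ are bounded by $\varepsilon$ and are pairwise at least $\varepsilon/2$ apart in sup norm. Their approximating polynomials are bounded by $9\varepsilon/8$, are at least $\varepsilon/4$ apart, and lie in a space of bounded dimension. A volume argument bounds their number by a constant. Hence $N\le C(\min\{M,N\}^{1/q}/\varepsilon)^{p/a}$, which gives both upper bounds in (7). $\square$

*Proof of Corollary 4.6(c).* The contraction inequality gives $\mathbf E\sup_{g\in K}\sum_{i\le b}\sigma_ig(x_i)\le C\sqrt b$. Thus $D_1\le C\varepsilon^{-2}$, and (1) proves the first claim. From now on, constants may depend on $p$.

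Functions in $K$ are 1-Lipschitz. Points with good indices are therefore $\varepsilon/2$-separated, and $D_\infty\le C\varepsilon^{-p}$.

For the reverse inequality we use the scaling of the network norm, as in [15]. Let $\psi$ be smooth, radial and supported in the unit ball, with $\psi(0)=1$. Fourier inversion in polar coordinates gives $\psi(x)=\mathbf E_\theta\varphi(\langle\theta,x\rangle)$, where $\theta$ is uniform on the sphere and
$$\varphi(u)=c\int_0^\infty\hat\psi(\omega)\,\omega^{p-1}\cos(\omega u)\,d\omega .$$
The functions $\varphi$ and $\varphi'$ are bounded. Two integrations by parts give $\varphi''(u)=O(1/(1+u^2))$.

For $\ell\le1$, put $F(u)=\ell\varphi((u-u_0)/\ell)$. On $[-1,1]$,
$$F(u)=F(-1)\,\frac{(1+u)_++(1-u)_+}2+F'(-1)(u+1)_++\int_{-1}^1F''(z)(u-z)_+\,dz .$$
The coefficients have total absolute mass $O(1)$, uniformly in $\ell$ and $u_0$. Hence $c\,\ell\,\psi((\cdot-x_0)/\ell)\in K$ for every $x_0$. Taking $\ell=\varepsilon/c$ and $\ell$-separated centers gives $D_\infty\ge c\varepsilon^{-p}$ for small $\varepsilon$. Theorem 4.4 now gives the stated rate.

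It remains to analyze $k$-NN. Let $r^2=\Lambda/t\le n$ and $k=\lceil r^{2p/(p+2)}n^{2/(p+2)}\rceil$, so that $r^2\le k\le n$. The $k$-NN weights have $\|w\|_*=r/\sqrt k$, and their bias is at most the distance to the $k$-th neighbor.

Among the $T$ points, let $\ell_i\le2$ be that distance for $X^i$. No location lies in $k+1$ of the open balls $B_{\ell_i/2}(X^i)$. Otherwise, the center with the largest $\ell_i$ would have $k$ neighbors at distance less than $\ell_i$. Comparing volumes gives $\sum_i(\ell_i/2)^p\le2^pk$, so the expected bias is at most $4(k/T)^{1/p}$. Lemma D.1 then bounds the expected regret by $Ct(r^2/n)^{1/(p+2)}$. $\square$

*Proof of Corollary 4.7.* Put
$$\varepsilon=\Big(\frac{\log(M+1)}n\Big)^{\frac\lambda{2\lambda+1}},\quad w=\varepsilon^{1/\lambda},\quad N=\lfloor\varepsilon^\beta/w\rfloor,\quad u_0=Nw,\quad t=\tfrac14,\quad\theta^2=\tfrac1{11}.$$
For small $c$, we have $1\le N\le n\le M$ and $\varepsilon^\beta/2\le u_0\le\varepsilon^\beta\le1/2$.

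Let $\mathcal X=\{x_1,\dots,x_N\}\cup(u_0,1]$, with mass $w$ at each $x_i$ and Lebesgue measure on the interval. Define a metric by $\rho(x_i,x_k)=w$ for $i\ne k$, $\rho(x_i,u)=u$, and $\rho(u,u')=|u-u'|$. On the atoms, use the construction of Lemma B.2 with $h_i=\varepsilon\,\mathbb I\{x=x_i\}$. At $u\in(u_0,1]$, let the labels be independent, with probability $(1+u^{1/\beta})/4$ for the first $\kappa$ labels and $1/4$ for the others.

The gap is at least $\varepsilon/14$ on the atoms and equals $u^{1/\beta}/4$ at $u$. So $\mu(\mathrm{gap}<\xi)\le2(14\xi)^\beta$. For smoothness there are three cases:

- Between two atoms, $\eta$ changes by at most $\varepsilon=w^\lambda$, and the ball has mass $w$.
- Between an atom and $u$, it changes by at most $\varepsilon+u^{1/\beta}\le2u^\lambda$, and the ball around either point has mass at least $u/2$.
- Between $u$ and $u'$, it changes by $O(|u-u'|^\lambda)$, and the ball has mass at least $|u-u'|$.

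The hidden injection affects only the atoms. In the proof of Lemma B.2, both the divergence and the regret are therefore multiplied by $u_0$. Since $44\,u_0nt\theta^2\varepsilon^2=N\log(M+1)$, the expected regret is at least $u_0t\theta\varepsilon/10\ge c\varepsilon^{1+\beta}$. $\square$

## F Proofs of Theorem 5.1 and its corollaries

### Lower bound

Take $N$ spikes as in Definition 3.3, and let $X$ be uniform on their points. For each $i$, form two groups of $\kappa$ identical labels. A fair coin decides which group has probability function $f_i$, and the other has $g_i$. The remaining labels have probability function $g_1$. All groups and remaining labels are independent given $X$.

At $x_i$, the group with $f_i$ is optimal and the gap is at least $\varepsilon$. So the regret there is at least $\varepsilon$ times the fraction of predicted labels outside this group.

Squared Hellinger distance is subadditive over products. Flipping coin $i$ therefore moves the law of one example by squared Hellinger distance at most
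$$\frac2N\sum_kH^2\big(f_i(x_k),g_i(x_k)\big)\le\frac6N .$$
For $n\le N/24$, the law of the sample moves by at most $\sqrt{6n/N}\le1/2$ in total variation. Averaged over this coin, the expected fraction of predicted labels outside the optimal group is then at least $1/4$. Hence $R_n(\mathcal F)\ge\varepsilon/4$. $\square$

### Upper bound

We use Lemma A.3 with $\alpha=1$, and condition on the points, written $x_1,\dots,x_T$. Put $H(f,g)^2=\sum_iH^2(f(x_i),g(x_i))$. The proof has four steps.

*Step 1: confidence sets.* This is a bracketing argument, as in [20]. Let $P_{f,i}$ be the Bernoulli law with mean $f(x_i)$. Associate with $f\in\mathcal F$ the bracket
$$Q_i(1)=\frac{\lfloor Tf(x_i)\rfloor+1}T,\qquad Q_i(0)=1-\frac{\lfloor Tf(x_i)\rfloor}T .$$
Then $Q_i\ge P_{f,i}$, and $Q_i$ has total mass $1+1/T$. Consequently $\|\sqrt Q-\sqrt{P_f}\|_2^2\le1$, where the norm sums over $i$ and both outcomes. By Sauer's lemma there are at most $(T^2+1)^d$ brackets.

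For each label $j$, choose a bracket that maximizes $\prod_{i:o_i=1}Q_i(Y^i_j)$, and let $\hat f_j\in\mathcal F$ be a function with this bracket. The maximum is at least the likelihood under $\eta_j$. For a fixed $Q$, apply Markov's inequality to the square root of the likelihood ratio. The probability that $Q$ reaches the likelihood under $\eta_j$ is at most
$$\prod_i\Big(\frac12+\frac12\sum_y\sqrt{Q_i(y)P_{\eta_j,i}(y)}\Big)\le\exp\Big(\frac{1-\|\sqrt Q-\sqrt{P_{\eta_j}}\|_2^2}4\Big).$$
By a union bound, with probability at least $1-1/T$, all labels satisfy
$$H(\hat f_j,\eta_j)\le\varrho:=1+\sqrt{1+4\log\big(mT(T^2+1)^d\big)} .$$
We work on this event. Define
$$\mathcal C_j=\{f\in\mathcal F:H(f,\hat f_j)\le\varrho\},\qquad\ell_j(i)=\inf_{f\in\mathcal C_j}f(x_i).$$
Then $\eta_j\in\mathcal C_j$, and every $f\in\mathcal C_j$ satisfies $\sum_i(f(x_i)-\hat f_j(x_i))^2\le\varrho^2$.

*Step 2: head labels.* For $U\subseteq[m]$, define scores $s_j(i)=\hat f_j(x_i)$ if $j\in U$, and $s_j(i)=\ell_j(i)$ otherwise. Let $\Phi(U)\in[0,\kappa T]$ be the sum, over $i$, of the $\kappa$ largest scores at $i$.

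Start from $U=\emptyset$, and add a label whenever this increases $\Phi$ by more than $\varrho^2/\varepsilon^2$. At termination, $|U|\le\kappa T\varepsilon^2/\varrho^2$. At $x_i$, predict a set $\phi_i$ of $\kappa$ labels with the largest final scores.

Let $\tau_i$ be the $\kappa$-th largest score at $i$, and put $a_j(i)=\max\{\tau_i,s_j(i)\}$. Termination means that
$$\sum_i\big(\hat f_j(x_i)-a_j(i)\big)_+\le\varrho^2/\varepsilon^2\qquad(j\notin U).$$
If $f(x_i)>a_j(i)+2\varepsilon$, then $\hat f_j(x_i)>a_j(i)+\varepsilon$ or $f(x_i)>\hat f_j(x_i)+\varepsilon$. Hence, for $j\notin U$ and $f\in\mathcal C_j$,
$$\#\{i:f(x_i)>a_j(i)+2\varepsilon\}\le W:=2\varrho^2/\varepsilon^3.\tag{8}$$

*Step 3: regret decomposition.* We have
$$\sum_{j\in O(x_i)}a_j(i)\le\kappa\tau_i+\sum_j(s_j(i)-\tau_i)_+=\sum_{j\in\phi_i}s_j(i).$$
So the regret $\mathrm{reg}_i$ at $x_i$ satisfies
$$\kappa\,\mathrm{reg}_i\le\sum_{j\in O(x_i)}\big(\eta_j(x_i)-a_j(i)\big)+\sum_{j\in\phi_i}\big(s_j(i)-\eta_j(x_i)\big).\tag{9}$$
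Each term with $j\in U$ is at most $|\hat f_j(x_i)-\eta_j(x_i)|$. By Cauchy–Schwarz, these terms sum over $i$ to at most $2\varrho\sqrt{\kappa T|U|}\le2\varepsilon\kappa T$. In the second sum, the terms with $j\notin U$ are nonpositive. Therefore
$$\kappa\sum_i\mathrm{reg}_i\le5\varepsilon\kappa T+|V|,\qquad V=\{(i,j):j\in O(x_i)\setminus U,\ \eta_j(x_i)>a_j(i)+3\varepsilon\}.\tag{10}$$

*Step 4: extracting spikes from $V$.* Each index $i$ occurs in at most $\kappa$ members of $V$. By (8), each label occurs in at most $W$ members. For $v=(i,j)\in V$, put $x_v=x_i$ and $f_v=\eta_j$, and choose $g_v\in\mathcal C_j$ with $g_v(x_i)\le\ell_j(i)+\varepsilon\le a_j(i)+\varepsilon$.

For distinct members $v'=(i',j')$ and $v=(i,j)$, say that $v'$ *obstructs* $v$ if
$$\max\{f_{v'}(x_i),g_{v'}(x_i)\}>a_j(i)+2\varepsilon .$$
We count such ordered pairs in two cases.

- Suppose $a_{j'}(i)\le a_j(i)$. Given $v'$, (8) leaves at most $2W$ choices of $i$, and so at most $2W\kappa$ choices of $v$.
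- Suppose $a_{j'}(i)>a_j(i)$. Then $s_{j'}(i)>\tau_i$. Given $v$, this leaves fewer than $\kappa$ choices of $j'$, and so at most $W\kappa$ choices of $v'$.

In total there are at most $3W\kappa|V|$ obstructing pairs. Moreover, $H(f_v,g_v)\le2\varrho$ implies
$$\sum_{v'\ne v}H^2\big(f_v(x_{v'}),g_v(x_{v'})\big)\le4\kappa\varrho^2.\tag{11}$$

Keep each member of $V$ independently with probability $\pi=\varepsilon^3/(20\kappa\varrho^2)$. Then delete every kept $v$ that is obstructed by a kept member, or whose sum in (11), restricted to kept members, exceeds one. By Markov's inequality, the expected number of deletions is at most
$$\pi^2\kappa|V|(3W+4\varrho^2)\le\pi|V|/2 .$$
For some outcome, at least $\pi|V|/2$ members survive. The survivors satisfy both conditions of Definition 3.3, so $|V|\le40\kappa\varrho^2S(\varepsilon)/\varepsilon^3$.

Combine this with (10), add the failure probability $1/T$, and apply Lemma A.3. The result is
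$$R_n(\mathcal F)\le10\varepsilon+\frac{80\varrho^2S(\varepsilon)}{\varepsilon^3T}+\frac2T .$$
Alternatively, the learner may take $U=[m]$. Then (9), the same Cauchy–Schwarz bound and Lemma A.3 give
$$R_n(\mathcal F)\le8\varrho\sqrt{M/T}+\frac2T\le4\varepsilon+\frac{4\varrho^2M}{\varepsilon T}+\frac2T .$$
Since $\varrho^2\le C(d\log T+\log m)$, the better of the two bounds proves Theorem 5.1. $\square$

### Proof of Corollary 5.2

By Theorem 5.1, it suffices to show that $\mathcal F$ contains large sparse patterns if and only if $S(\varepsilon)=\infty$ for some $\varepsilon>0$.

Suppose $S(\varepsilon)=\infty$. By the pigeonhole principle, there is an interval $[u,u+\varepsilon/2]$ that contains all values $f_i(x_i)$ of arbitrarily large spike systems. These systems are sparse patterns with $\tau=u-\varepsilon/2$ and $\gamma=\varepsilon/2$.

Conversely, suppose there are arbitrarily large patterns with parameters $\tau,\gamma$, and fix $N$. Partition $[0,1]$ into finitely many cells, within each of which $H^2\le1/N$. In a large pattern, color each pair $k<i$ by the cells of $f_k(x_i)$ and $f_i(x_k)$. Ramsey's theorem gives a monochromatic set of $2N$ indices, which we renumber in order as $1,\dots,2N$.

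For spike $i$, take the point $x_{2i}$ and the pair of functions $(f_{2i},f_{2i-1})$. The first condition of Definition 3.3 holds with $\varepsilon=\gamma$. For $k\ne i$, the index $2k$ lies on the same side of both $2i-1$ and $2i$. So $f_{2i}(x_{2k})$ and $f_{2i-1}(x_{2k})$ lie in the same cell, and the second condition holds. Thus $S(\gamma)\ge N$ for every $N$. $\square$

### Proof of Corollary 5.3

For $N\le\min\{e^{cp},e^{B/2}/2\}$, choose unit vectors $x_1,\dots,x_N$ with pairwise inner products at most $1/2$. Let $f_i$ have logit $B\langle x_i,x\rangle-B$, and let $g_i$ have constant logit $-B$. Then $f_i(x_i)=1/2$, and all other values on these points are at most $e^{-B/2}\le1/4$. Since $H^2(a,b)\le2|a-b|$, this is a spike system at scale $1/4$.

If $p,B\ge C\log m$, we can take $N=M$ in the lower bound of Theorem 5.1. The distributions used there have gap at least $1/4$, and
$$\sum_j\eta_j(X)\le\kappa/2+me^{-B/2}\le\kappa/2+1 .$$

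For the upper bound on $S(\varepsilon)$, take any spike system of size $N$, and let $u_i$ be the difference of the logits of $f_i$ and $g_i$. Each $u_i$ is affine. On $[-2B,2B]$, the logistic function has derivative between $e^{-2B}/4$ and $1/4$. Hence
$$u_i(x_i)\ge4\varepsilon,\qquad\sum_{k\ne i}u_i(x_k)^2\le16e^{4B}.$$
The matrix $\big(u_i(x_k)/u_i(x_i)\big)$ has rank at most $p+1$, trace $N$, and squared Frobenius norm at most $N(1+e^{4B}/\varepsilon^2)$. Inequality (6) gives $N\le(p+1)(1+e^{4B}/\varepsilon^2)$. $\square$
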